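# The Revenue Cost of Efficiently Computable Query Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

A data marketplace should quote an arbitrage-free price for every query in its language, and it should do so quickly. We ask how much revenue the second requirement costs. The seller knows her buyers and has unlimited time to prepare. Her pricing function must be computed by a circuit whose size is a fixed polynomial in the size $N$ of the market.

For every language whose queries can be evaluated efficiently, she loses a factor of at most $O(\log\log M)$, where $M$ is the number of alternative databases needed to characterize determinacy. This is $O(\log\log N)$ for selection queries and $O(\log N)$ for bundles of range sums.

Our main result is that both bounds are tight against *all* efficiently computable arbitrage-free pricing functions, assuming that Craig interpolants of 3-CNF formulas require exponential-size circuits. For bundles of range sums we also use weaker assumptions. No constant factor is possible unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$, and the loss is $\Omega(\log N/\log\log N)$ if factoring $s$-bit integers requires circuits of size $2^{s^{\Omega(1)}}$. In these hard markets determinacy is easy to decide, and an optimal pricing simply charges each buyer his value.

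## 1 Introduction

Query-based pricing lets a customer of a data marketplace ask for exactly the information he needs. Its central requirement is arbitrage-freeness: no query should cost more than a collection of queries that reveals its answer. Koutris et al. [2] showed that prices on base queries extend to a canonical arbitrage-free function, and that this function is NP-hard to evaluate in general.

Syrgkanis and Gehrke [1] introduced revenue maximization into this framework. They work under a *polynomial oracle assumption*, which confines the seller to base queries whose canonical extension is tractable. Later work confines her to other tractable families, such as item prices [6].

It has not been clear whether such restrictions must cost revenue. The prices of the demanded queries have many arbitrage-free extensions, and the seller needs only one of them to be easy. Hardness of the canonical extension says nothing about the others.

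**Buyer Utility Model.** We use the model of [1]. There are $n$ known buyers. Buyer $i$ wants a query $q_i$ and buys it if its price is at most his value $v_i$.

**Query Pricing Model.** The seller may use any arbitrage-free function defined on her whole query language. She may take any amount of time to design it, but she must be able to evaluate it in polynomial time afterwards.

**Main Question.** *What fraction of the optimal arbitrage-free revenue can be earned by a pricing function that is efficiently computable?*

### Our Results

The table gives the worst-case factor lost in a market of size $N$, for circuits of size $N^c$ with $c$ any sufficiently large constant. The constants in the lower bounds may depend on $c$. The assumptions are stated precisely in Section 2.

| Language | Upper bound | Lower bound | Assumption for the lower bound |
|---|---|---|---|
| Selections | $O(\log\log N)$ | $\Omega(\log\log N)$ | interpolants need size $2^{\Omega(s)}$ |
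| Bundles of range sums | $O(\log N)$ | $\Omega(\log N)$ | interpolants need size $2^{\Omega(s)}$ |
| | | $\Omega(\log N/\log\log N)$ | interpolants need size $2^{s^{\Omega(1)}}$ |
| | | every constant | interpolants need superpolynomial size |
| Boolean circuits | $O(\log N)$ | $\Omega(\log N)$ | nonuniform ETH |

All the upper bounds come from one unconditional theorem, which combines known tools and needs no oracle for prices or determinacy at quotation time.

The lower bounds are our main contribution. We split an expensive query into two halves in many ways, indexed by a string $y$. The first half can be assembled cheaply when $y$ lies in a set $A$, and the second when $y$ lies in a disjoint set $B$. A function that keeps the whole query expensive must therefore distinguish $A$ from $B$. We then build markets in which the seller cannot avoid this obstacle by giving up a subset of her buyers.

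### Related Work

**Tractable Arbitrage-Free Pricing.** Koutris et al. [2] and Li and Miklau [3] prove that particular pricing functions are hard to evaluate. Lin and Kifer [4] and Deep and Koutris [5] study which functions are arbitrage-free, and we use the conflict sets of [5].

Chawla, Deep, Koutris and Teng [6] prove $\Omega(\log n)$ revenue gaps for flat fees, item pricings, and maxima of constantly many item pricings. They ask whether a maximum of more item pricings can do better. Theorem 1 gives a doubly logarithmic bound with $n$ of them.

Chawla, Teng and Tzamos [7] prove a logarithmic gap for mechanisms with short descriptions. Their bound is a counting argument over exponentially many buyer types. Counting does not apply here, because our circuits are large enough to store the entire market.

**Hardness of Optimal Pricing.** Finding good prices is hard for item pricing [10] and for arbitrage-free menus [8, 9]. Those results concern the search for prices, which is free in our model.

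**Techniques.** Theorem 1 combines the approximation of subadditive functions by maxima of additive ones [11] with random scaling as in [7]. Splitting an expensive object into two halves follows the argument of Razborov and Rudich on formal complexity measures [13]. The hardness of interpolation goes back to Mundici [14] and to Krajíček and Pudlák [15]. Our gadgets borrow fingerprinting from parameterized set cover [16], hashing inside monotone formulas from Marx [17], and secret sharing along a formula from Benaloh and Leichter [18].

## 2 Query Pricing Model

The seller owns a database $D$. Let $\Omega$ be a set of $M$ alternative databases. The *conflict set* of a query is $C(q)=\{D'\in\Omega: q(D')\ne q(D)\}$. Queries $q_1,\dots,q_k$ *determine* $q$ if $C(q)\subseteq\bigcup_j C(q_j)$.

A nonnegative function $p$ on the language is *arbitrage-free* if $p(q)\le\sum_j p(q_j)$ whenever $q_1,\dots,q_k$ determine $q$. Its revenue is
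$$\mathcal R(p)=\sum_{i:\,p(q_i)\le v_i}p(q_i).$$
We write $\mathrm{OPT}$ for the supremum of $\mathcal R(p)$ over arbitrage-free $p$, and $H_j$ for the $j$-th harmonic number.

Call the values *consistent* if no $q_i$ is determined by demanded queries of total value less than $v_i$. In that case $\mathrm{OPT}=\sum_i v_i$. To attain this, charge each query the least total value of demanded queries that determine it, capped at $\max_i v_i$.

**Languages.** We consider three.

- *Selections.* A query asks for a subset of the $m$ rows of a table. The alternatives change one row each, so $M=m$ and determinacy is set containment.
- *Bundles of range sums.* The table is a column of $m$ reals, and a query asks for the sums over a list of intervals. Each sum is a difference of two prefix sums, so a query is a graph on $\{0,\dots,m\}$. Some queries determine $q$ exactly when their union connects the ends of every edge of $q$. Indeed, if the ends are connected we add differences along a path. Otherwise we shift the prefix sums by one on a component that contains one end and avoids vertex $0$. Thus $M=2^m$ alternatives suffice.
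- *Boolean circuits.* The database is a string of $m$ bits, $\Omega=\{0,1\}^m$, and a query is any circuit within a given size bound, which is at least $m$.

Selections and graphs are encoded by their characteristic vectors.

**Efficient Prices.** The *size* $N$ of a market is the sum of $n$, the encoding length of a query, and the total bit length of the values. A language is *evaluable* if, for each $D'\in\Omega$, the test $D'\in C(q)$ has a circuit of size polynomial in $N$. All three languages are evaluable.

A pricing function is *$c$-efficient*, for $c\ge1$, if a circuit of size $N^c$ maps each query to its price, written as a fraction. The circuit may depend arbitrarily on the market. Let $\mathrm{EFF}_c$ be the best revenue of a $c$-efficient arbitrage-free function.

**Hardness Assumptions.** If $\mathrm{NP}\subseteq\mathrm{P/poly}$, cheapest covers have small circuits, and efficiency costs nothing for selections or range sums. So some assumption is needed.

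For disjoint sets of strings $A,B$, let $\mathrm{sep}(A,B)$ be the least size of a circuit that is $1$ on $A$ and $0$ on $B$. Let $\alpha(y,z)$ and $\beta(y,z')$ be 3-CNFs with at most $s$ clauses each and common variables $y$, such that $\alpha\wedge\beta$ is unsatisfiable. They define the disjoint sets
$$A=\{y:\exists z\ \alpha(y,z)\},\qquad B=\{y:\exists z'\ \beta(y,z')\}. \tag{1}$$
A separating circuit is a *Craig interpolant*. Let $I(s)$ be the largest value of $\mathrm{sep}(A,B)$ over such pairs. We use three assumptions of increasing strength.

- **(I1)** $I(s)$ is not bounded by a polynomial.
- **(I2)** For some $\varepsilon>0$, $I(s)\ge 2^{s^\varepsilon}$ for infinitely many $s$.
- **(I3)** For some $\varepsilon>0$, $I(s)\ge 2^{\varepsilon s}$ for infinitely many $s$.

Assumption (I1) holds unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$ [14]. Each bit of a prime factorization is an $\mathrm{NP}\cap\mathrm{coNP}$ predicate, so (I2) holds if factoring requires circuits of size $2^{s^{\Omega(1)}}$.

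Assumption (I3) holds if some length-tripling pseudorandom generator $G$ has linear-size circuits and exponential security against circuits; see [21] for candidates. As in [20], take $A$ to be the image of $G$ and $B$ a translate disjoint from it.

Finally, *nonuniform ETH* says that for some $\varepsilon>0$, 3-SAT on $s$ variables requires circuits of size $2^{\varepsilon s}$ for infinitely many $s$.

In the proofs, constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless a subscript shows otherwise.

## 3 Approximately Optimal Pricing without an Oracle

We begin with what the seller can achieve. The function below prices a query by running it on at most $n^2$ stored alternative databases.

**Theorem 1.** *Every market has an arbitrage-free pricing function with revenue at least $\mathrm{OPT}/(1+\ln H_M)$ of the form*
$$q\mapsto\max_{i\le n}\mu_i(C(q)),$$
*where each $\mu_i$ is a nonnegative measure supported on at most $n$ alternatives. For an evaluable language, this function has a circuit of size polynomial in $N$.*

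*Proof.* Let $p$ be arbitrage-free, and let $W$ be the set of buyers it serves. For $i\in W$, let $\mu_i$ be a basic optimal solution of the following linear program over nonnegative measures on $C(q_i)$:
$$\max\ \mu(C(q_i))\quad\text{subject to}\quad \mu(C(q_j))\le v_j\ \text{ for all } j\in W.$$
It has at most $n$ nonzero entries, each of polynomial bit length. Set $\mu_i=0$ for $i\notin W$, and put $\hat p(q)=\max_i\mu_i(C(q))$. This function is arbitrage-free, and $\hat p(q_i)\le v_i$ for $i\in W$.

The dual program asks for a fractional cover of $C(q_i)$ by the sets $C(q_j)$, $j\in W$, at costs $v_j$. Every integral cover costs at least $p(q_i)$. The integrality gap of weighted set cover on $M$ elements is at most $H_M$ [12]. Hence $p(q_i)\le H_M\,\hat p(q_i)$.

Let $Z=1+\ln H_M$. Draw $\theta\in[1,H_M]$ with an atom of mass $1/Z$ at $1$ and density $1/(Z\theta)$ elsewhere. For every $x\in[1,H_M]$ we have $\mathbb E[\theta\,\mathbf 1_{\theta\le x}]=x/Z$. Under the prices $\theta\hat p$, buyer $i\in W$ therefore pays in expectation
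$$\frac{\min\{v_i,\ H_M\,\hat p(q_i)\}}{Z}\ \ge\ \frac{p(q_i)}{Z}.$$
So some $\theta$ earns at least $\mathcal R(p)/Z$. Raising it to the next number of the form $v_i/\hat p(q_i)$ loses no buyer and gives it polynomial bit length. There are finitely many choices of $W$ and of this number, and the best one proves the theorem. ∎

The loss is thus $O(\log\log m)$ for selections, and $O(\log m)$ for range sums and Boolean circuits. The theorem bounds the time needed to quote a price, not the time needed to find $W$ and the measures.

## 4 Traps for Efficient Prices

All our lower bounds use the following structure. Fix disjoint sets of strings $A$ and $B$.

**Definition 2.** Queries $g_1,\dots,g_R$ (the *keys*) and $u$ (the *lock*) form a *$(w,\delta)$-trap* if, for every set $S$ of at least $\delta R$ keys, there are maps $t,t'$ from strings to queries such that:

- **(a)** $t(y)$ and $t'(y)$ together determine $u$, for every $y$;
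- **(b)** if $y\in A$, at most $w$ keys of $S$ suffice to determine $t(y)$, and if $y\in B$, at most $w$ keys of $S$ suffice to determine $t'(y)$;
- **(c)** $t$ has a circuit of size $N^{O(1)}$, where $N$ is the size of the market in which the trap is used.

### 4.1 From Traps to Lost Revenue

**Lemma 3.** *There is an absolute constant $c_1$ with the following property. Suppose that*
$$\mathrm{sep}(A,B)>N^{c_1c}, \tag{2}$$
*and let $p$ be $c$-efficient and arbitrage-free. Then in every $(w,\delta)$-trap, fewer than $\delta R$ keys have price below $p(u)/(2w)$.*

*Proof.* Suppose the set $S$ of such keys has at least $\delta R$ members, and let $x$ be the largest price in $S$. If $y\in A$, then $p(t(y))\le wx$. If $y\in B$, then $p(t'(y))\le wx$, and so
$$p(t(y))\ge p(u)-wx>wx.$$
The test $p(t(y))\le wx$ therefore separates $A$ from $B$. It has a circuit of size $N^{O(c)}$, contradicting (2). ∎

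An efficient function must thus price the lock as if $2w$ keys determined it. This costs revenue when many more keys are really needed.

**Lemma 4.** *Suppose that in a $(w,1/\Gamma)$-trap no $\Gamma$ keys determine the lock. Then on $\Gamma$ independent copies of the database there is a market with $R\Gamma$ buyers and consistent values such that, if (2) holds,*
$$\mathrm{EFF}_c\le\frac{2w+2}{H_\Gamma}\,\mathrm{OPT}.$$

*Proof.* The copies use disjoint rows, vertices or bits. Write $q^*$ for the query that asks $q$ in every copy. The starred keys and lock again form a trap.

For $i\le R$ and $j\le\Gamma$, buyer $(i,j)$ wants $g_i^*$ together with the lock of copy $j$. His value is $\Gamma/j$.

Consider demanded queries of total value less than $\Gamma/j$. There are fewer than $\Gamma$ of them, and none belongs to a buyer $(i',j)$. In copy $j$ they reveal only keys, so they do not determine its lock. Hence the values are consistent, and $\mathrm{OPT}=R\Gamma H_\Gamma$.

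Let $p$ be $c$-efficient and arbitrage-free, and put $x_i=p(g_i^*)$. By Lemma 3, fewer than $R/\Gamma$ indices $i$ have $x_i<p(u^*)/(2w)$. Their buyers pay at most $RH_\Gamma\le R\Gamma$ in total.

Take any other $i$. The query of buyer $(i,j)$ determines $g_i^*$, and it is determined by $g_i^*$ and $u^*$. Its price therefore lies in $[x_i,(2w+1)x_i]$. If $x_i=0$, these buyers pay nothing. Otherwise at most $\Gamma/x_i$ of them buy, and they pay at most $(2w+1)\Gamma$ in total.

Summing over $i$ gives $\mathcal R(p)\le(2w+2)R\Gamma$. ∎

### 4.2 Boolean Circuit Queries

To build intuition, we first treat the richest language, where a query can search for a witness by itself.

**Theorem 5.** *Assume nonuniform ETH. For every $c$ there are arbitrarily large markets of Boolean circuit queries, with consistent values, in which $\mathrm{EFF}_c=O_c(\mathrm{OPT}/\log N)$.*

*Proof.* Let $A$ and $B$ be the satisfiable and unsatisfiable 3-CNFs on $s$ variables. Fix $k$, split the variables evenly into $k$ blocks, and set
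$$\Gamma=\lceil 2^{s/k^2}\rceil,\qquad R=\Gamma k\,2^{\lceil s/k\rceil}.$$
The database consists of $R$ ones. Key $g_i$ reads bit $i$. The lock $u$ asks whether more than $\Gamma$ bits are ones, so no $\Gamma$ keys determine it.

Given a set $S$ of at least $R/\Gamma$ keys, associate a different key of $S$ with each assignment to each block. Let $e_y$ ask whether some $k$ of these bits are ones and together describe a satisfying assignment of $y$. Put
$$t(y)=u\vee e_y,\qquad t'(y)=u\vee\neg e_y.$$
Both queries are true on $D$ and their conjunction is $u$, which gives (a). If $y$ is satisfiable, $k$ keys determine $t(y)$. If it is not, $t'(y)$ is constant. This gives (b).

Both queries have circuits of size $(sR)^{O(1)}\Gamma^k$, because $e_y$ has to be evaluated only when there are at most $\Gamma$ ones. They are obtained by hardwiring $y$ into fixed circuits, which gives (c).

The market of Lemma 4 has $N=2^{O(s/k)}$. For $k$ large in terms of $c$, condition (2) holds for infinitely many $s$. The loss is then at least $H_\Gamma/(2k+2)=\Omega_k(s)=\Omega_k(\log N)$. ∎

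## 5 Selections and Range Sums

The last proof relies on determinacy being hard to decide, since $t'(y)$ is constant because $y$ is unsatisfiable. For selections and range sums, determinacy is easy. We now work with the pair (1), where both sides have witnesses.

### 5.1 Encoding Witnesses by Cards

Fix $k$, and put $w=8k$, $b=\lceil s/k\rceil$ and $K=2^{3b}$. We encode a witness by $w$ *cards*, each of which is uniformly distributed. Withholding a small fraction of the cards will then not help the seller.

**Lemma 6.** *There are $2w$ slots with $K$ cards each, a vector $\mathbf a_\kappa\in\mathbb F_2^\ell$ for each card $\kappa$, a vector $\mathbf e\in\mathbb F_2^\ell$, and an affine map $\varphi$, where $\ell=O(kb)$, such that:*

1. *No choice of one card from every slot has vector sum $\mathbf e$.*
2. *For $y\in A$, there is a random choice of one card from each of the first $w$ slots in which every card is uniform in its slot and the sum is always $\varphi(y)$.*
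3. *For $y\in B$, the same holds for the last $w$ slots, with sum $\mathbf e+\varphi(y)$.*

*Proof.* By repeating clauses and literals, write each formula as $k$ groups of $b$ clauses with three literals each. Given an assignment $(y,z,z')$, let $\xi_{g,j}\in\mathbb F_2^b$ mark the clauses of group $g$ whose $j$-th literal is false. This vector is an affine function of the assignment. Group $g$ is satisfied exactly when the coordinatewise product $\xi_{g,1}\xi_{g,2}\xi_{g,3}$ is zero.

The slots are the pairs $(g,\tau)$ with $\tau\in\{0,1\}^3$, those of $\alpha$ coming first. A card is a triple $(x_1,x_2,x_3)$ of vectors in $\mathbb F_2^b$, and its *record* is $(x_1,x_2,x_3,x_1x_2x_3)$.

An *array* places an arbitrary quadruple of such vectors in each slot. It *fits* an assignment if there are splittings $\xi_{g,j}=\xi^0_{g,j}+\xi^1_{g,j}$ such that, for every group $g$:

- the first three entries in slot $(g,\tau)$ are $\xi_{g,1}^{\tau_1},\ \xi_{g,2}^{\tau_2},\ \xi_{g,3}^{\tau_3}$;
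- the fourth entries of the eight slots of $g$ sum to zero.

These conditions are jointly affine in the array, the assignment and the splittings. So the arrays that fit some assignment form an affine space $\{Y:\Theta Y=\mathbf e\}$, for a matrix $\Theta$ with $O(kb)$ rows. Let $\mathbf a_\kappa$ be the image under $\Theta$ of the array that has the record of $\kappa$ in its slot and zeros elsewhere.

Suppose an array of records fits an assignment. By distributivity, the fourth entries of group $g$ sum to $\xi_{g,1}\xi_{g,2}\xi_{g,3}$. The assignment then satisfies $\alpha\wedge\beta$, which is impossible. This proves part 1.

Given $y$, consider the array that fits $(y,0,0)$ with all $\xi^1_{g,j}$ and all fourth entries zero. Write it as $Y_\alpha+Y_\beta$, according to the two halves of the slots, and define $\varphi(y)=\Theta Y_\alpha$. Then $\varphi$ is affine, and $\Theta Y_\beta=\mathbf e+\varphi(y)$.

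If $\alpha(y,z)$ holds, split the vectors $\xi_{g,j}$ of $\alpha$ uniformly and independently, and take the corresponding cards. Each card is uniform in its slot. Their records form an array $Y$ such that $Y+Y_\beta$ fits $(y,z,0)$. Hence $\Theta Y=\varphi(y)$, which proves part 2. Part 3 is symmetric. ∎

Next we group the cards into *hands*, which will become the keys, and shorten their vectors by hashing. For an integer $\Gamma\ge2$, put
$$R=\Gamma K,\qquad d=\lfloor w\ln(2e\Gamma)\rfloor+1,\qquad \Delta=\Gamma d.$$
Let $\mathbb F$ be a field of characteristic two with $\ell\Delta^{2w}<|\mathbb F|\le2\ell\Delta^{2w}$. For $\lambda\in\mathbb F$, define the additive map $h_\lambda(\mathbf a)=\sum_{j}a_j\lambda^{j-1}$.

**Lemma 7.** *There are $R$ hands, each holding at most $d$ cards of every slot, such that:*

1. *Let $S$ be any set of at least $R/\Gamma$ hands. For $y\in A$, the hands of $S$ contain one card from each of the first $w$ slots with sum $\varphi(y)$. For $y\in B$, they contain one card from each of the last $w$ slots with sum $\mathbf e+\varphi(y)$.*
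2. *For any $\Gamma$ hands there is a $\lambda$ with $h_\lambda(\mathbf e)\notin X_1+\dots+X_{2w}$, where $X_j$ is the set of values $h_\lambda(\mathbf a_\kappa)$ of their cards in slot $j$.*

*Proof.* Number the cards of each slot from $1$ to $K$. Each hand draws $d$ numbers uniformly and independently, and takes those cards in every slot. The probability that some $K$ hands together miss at least $K/w$ numbers is at most
$$\binom RK\,2^K\,(1-1/w)^{dK}\le\big(2e\Gamma\, e^{-d/w}\big)^K<1.$$
Fix an outcome in which this does not happen. Each random card of Lemma 6 is then missing from $S$ with probability less than $1/w$. A union bound gives part 1.

For part 2, the $\Gamma$ hands allow at most $\Delta^{2w}$ choices of one card per slot. For each choice, $\mathbf e+\sum\mathbf a_\kappa$ is nonzero. Its hash is thus a nonzero polynomial in $\lambda$ of degree less than $\ell$. Some $\lambda\in\mathbb F$ is a root of none of these polynomials. ∎

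### 5.2 Selections

**Theorem 8.** *Assume (I3). For every $c$ there are arbitrarily large markets of selection queries, with consistent values, in which $\mathrm{EFF}_c=O_c(\mathrm{OPT}/\log\log N)$.*

*Proof.* Take $\Gamma=\lceil\sqrt s\,\rceil$. The table has one row for each tuple $(\lambda,X_1,\dots,X_{2w})$ with $\lambda\in\mathbb F$, $X_j\subseteq\mathbb F$, $|X_j|\le\Delta$, and
$$h_\lambda(\mathbf e)\notin X_1+\dots+X_{2w}. \tag{3}$$
The lock selects all rows. Key $g_i$ selects a row if hand $i$ holds, in some slot $j$, a card $\kappa$ with $h_\lambda(\mathbf a_\kappa)\notin X_j$. By Lemma 7(2), any $\Gamma$ keys miss some row, so they do not determine the lock.

Define
$$t(y)=\{\text{rows with } h_\lambda(\varphi(y))\notin X_1+\dots+X_w\},$$
$$t'(y)=\{\text{rows with } h_\lambda(\mathbf e+\varphi(y))\notin X_{w+1}+\dots+X_{2w}\}.$$
A row outside both sets would violate (3), so (a) holds.

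For (b), let $y\in A$. Take at most $w$ hands of $S$ that hold the cards of Lemma 7(1). In a row selected by none of their keys, the hashes of these cards lie in $X_1,\dots,X_w$. They sum to $h_\lambda(\varphi(y))$, so the row is outside $t(y)$. The case $y\in B$ is the same.

For fixed $k$ we have $\Delta=O_k(\sqrt s\log s)$ and $|\mathbb F|=s^{O_k(1)}$. The number of rows is therefore at most
$$|\mathbb F|\,(|\mathbb F|+1)^{2w\Delta}=2^{o(s)}.$$
The market of Lemma 4 has $N=2^{3s/k+o(s)}$. Each bit of $t(y)$ is found by computing one hash and consulting a table of size $|\mathbb F|$, so (c) holds.

Choose $k$ large in terms of $c$ and the constant of (I3). Then (2) holds for a hardest pair $(\alpha,\beta)$ and infinitely many $s$. By Lemma 4, the loss is at least $H_\Gamma/(2w+2)=\Omega_k(\log s)=\Omega_k(\log\log N)$. ∎

### 5.3 Range Sums

Range sums give a much more compact trap, because they can simulate monotone formulas. The *network* of a monotone formula has one edge for each leaf. It composes subnetworks in series at AND gates and in parallel at OR gates.

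Every gate then has two terminals. The true leaves of its subnetwork connect these terminals exactly when the gate is true. After numbering the vertices, any set of vertex pairs is a bundle of range sums.

**Theorem 9.** *Assume (I3). For every $c$ there are arbitrarily large markets of bundles of range sums, with consistent values, in which $\mathrm{EFF}_c=O_c(\mathrm{OPT}/\log N)$.*

*Proof.* Take $\Gamma=\lceil2^{s/k^3}\rceil$. For $\lambda,f\in\mathbb F$ and each slot $j$, introduce a variable $x_{\lambda,j,f}$. A hand *sets* this variable if it holds a card $\kappa$ in slot $j$ with $h_\lambda(\mathbf a_\kappa)=f$. Define
$$E_{\lambda,\sigma}=\bigvee_{f_1+\dots+f_w=\sigma}\ \bigwedge_{j=1}^w x_{\lambda,j,f_j},\qquad E'_{\lambda,\sigma}=\bigvee_{f_1+\dots+f_w=\sigma+h_\lambda(\mathbf e)}\ \bigwedge_{j=1}^w x_{\lambda,w+j,f_j},$$
and take the network of
$$\Phi=\bigwedge_{\lambda\in\mathbb F}\ \bigvee_{\sigma\in\mathbb F}\big(E_{\lambda,\sigma}\wedge E'_{\lambda,\sigma}\big).$$
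The lock is the pair of terminals of $\Phi$. Key $g_i$ consists of the edges whose variables are set by hand $i$. By Lemma 7(2), any $\Gamma$ hands leave some conjunct of $\Phi$ false. Their keys therefore do not determine the lock.

For each $\lambda$, put $\sigma=h_\lambda(\varphi(y))$. Let $t(y)$ contain the terminal pair of $E_{\lambda,\sigma}$, and let $t'(y)$ contain that of $E'_{\lambda,\sigma}$. Together these pairs form a path between the terminals of $\Phi$, which gives (a). Lemma 7(1) gives (b). Computing $t(y)$ takes $|\mathbb F|$ hashes, which gives (c).

For fixed $k$ we have $|\mathbb F|\le2^{16s/k^2+o(s)}$. Thus $\Phi$ has $2w|\mathbb F|^{w+1}=2^{O(s/k)}$ leaves, and the market of Lemma 4 has $N=2^{O(s/k)}$. Choose $k$ so that (2) holds for infinitely many $s$. The loss is at least $H_\Gamma/(2w+2)=\Omega_k(s)=\Omega_k(\log N)$. ∎

## 6 Range Sums under Weaker Assumptions

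The traps of Section 5 have size exponential in $s$, which is why they need (I3). We now build a trap of polynomial size. Its lock needs only a constant factor more than $2w$ keys, so we compose it with itself along a tree.

**Theorem 10.** *Fix $c$, and consider markets of bundles of range sums with consistent values.*

1. *Under (I1), the ratio $\mathrm{OPT}/\mathrm{EFF}_c$ is unbounded.*
2. *Under (I2), there are arbitrarily large markets in which this ratio is $\Omega_\varepsilon(\log N/\log\log N)$.*

### 6.1 A Trap of Polynomial Size

A monotone formula that reads an assignment can be cheated by supplying both values of a variable. The next lemma makes this expensive.

We use the following standard property of random regular bipartite graphs [19]. There are constants $d_0$ and $\eta>0$ such that, for every large even $\nu$, some bipartite graph has $\nu$ *positions* of degree $d_0$ and $\nu/2$ *checks* of degree $2d_0$, and every set $U$ of at most $\eta\nu$ positions has at least $\frac34d_0|U|$ neighbors.

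By counting edges, at least $d_0|U|/2$ checks meet such a set $U$ exactly once. So at least half of the positions of $U$ lie in a check that contains no other position of $U$.

**Lemma 11.** *For any $3s$ variables there are $\nu=\Theta(s)$ and monotone formulas $Q_{v,0},Q_{v,1}$, one pair for each variable $v$, of size $s^{O(1)}$ on $2\nu$ inputs, such that:*

1. *For every assignment $a$, some set of $\nu$ true inputs makes all the formulas $Q_{v,a(v)}$ true.*
2. *With fewer than $\nu$ true inputs, all the formulas are false.*
3. *With fewer than $(1+\eta)\nu$ true inputs, $Q_{v,0}$ and $Q_{v,1}$ are never both true.*

*Proof.* Take an even $\nu\ge6s$. The binary words with even parity on every check form a code of dimension at least $3s$. So we can identify the variables with positions on which the codewords take all possible values.

The inputs are $x_{i,0}$ and $x_{i,1}$ for each position $i$. For $f\in\{0,1\}$, define
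$$P^0_{i,f}=x_{i,f}\wedge\bigwedge_j(x_{j,0}\vee x_{j,1}),$$
$$P^{r+1}_{i,f}=\bigwedge_{\text{checks }T\ni i}\ \ \bigvee_{\substack{\sigma\in\{0,1\}^T\text{ even}\\ \sigma_i=f}}\ \ \bigwedge_{j\in T}P^r_{j,\sigma_j}.$$
Let $Q=P^r$ for $r=\lceil\log_2\nu\rceil+1$. Each round multiplies the size by a constant, so the size is polynomial.

For part 1, take the inputs of a codeword that extends $a$. Its values survive every round. Part 2 follows from the conjunction in $P^0$.

For part 3, let $U_r$ be the set of positions $i$ at which both $P^r_{i,0}$ and $P^r_{i,1}$ are true. Then $|U_0|<\eta\nu$ and $U_{r+1}\subseteq U_r$. Two even words that differ at $i$ also differ elsewhere. Hence every check containing a position of $U_{r+1}$ contains a second position of $U_r$. By expansion, $|U_{r+1}|\le|U_r|/2$, so the last set is empty. ∎

Take such formulas $Q$ for the variables of $\alpha$, and $Q'$ for those of $\beta$, on disjoint inputs. Write $\alpha(Q)$ for $\alpha$ with each literal replaced by its formula, and similarly $\beta(Q')$. Put
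$$\Phi=\alpha(Q)\wedge\beta(Q')\wedge\bigwedge_{v\text{ common}}\ \bigvee_{f\in\{0,1\}}\big(Q_{v,f}\wedge Q'_{v,f}\big). \tag{4}$$

Making $\Phi$ true takes at least $\Gamma:=\lceil(2+\eta)\nu\rceil$ of its $4\nu$ inputs. Indeed, each side needs at least $\nu$. With fewer than $(2+\eta)\nu$ in total, Lemma 11(3) would apply to both sides. We would obtain satisfying assignments of $\alpha$ and $\beta$ that agree on $y$, which is impossible.

We next make $\Phi$ tolerate missing inputs. Fix an integer $L\ge2$, and let $R=\lceil4\nu L\ln(8\nu)\rceil$. Consider a random map $\pi$ from $[R]$ to the inputs. It sends a given set of at least $R/L$ indices onto all the inputs with probability at least $1/2$. By a union bound, there is a family $\Pi$ of at most $R+1$ surjections such that every such set is sent onto the inputs by some $\pi\in\Pi$.

Let $\Phi_\pi$ be $\Phi$ with each input $x$ replaced by the OR of new variables indexed by $\pi^{-1}(x)$, and set
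$$\Psi=\bigvee_{\pi\in\Pi}\Phi_\pi.$$
This formula has $R$ variables and size $(sL)^{O(1)}$. It is false unless at least $\Gamma$ of its variables are true.

### 6.2 Composing Traps along a Tree

*Proof of Theorem 10.* Take the complete $R$-ary tree of height $L$. We assign a query $q_\mu$ to each node $\mu$, starting with a single edge at the root.

At an internal node $\mu$, attach a fresh copy of the network of $\Psi$ between the ends of each edge of $q_\mu$. The query of the $i$-th child consists of the edges of variable $i$ in these copies.

A node of height $j$ has $R^j\Gamma^{L-j}$ buyers, each with value $\Gamma^j$. Every level thus has total value $V=(R\Gamma)^L$, and $s^L\le N\le(sL)^{O(L)}$.

*The values are consistent.* Suppose the queries of some nodes are bought. Call a node *open* if it is bought or if its open children satisfy $\Psi$. Induction on the height gives two facts.

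- The purchases in the subtree of an open node of height $j$ have total value at least $\Gamma^j$.
- If $\mu$ is not open, then no copy of $\Psi$ attached for $\mu$ has its terminals connected by the purchased edges in it and below it.

Now suppose the purchases have total value less than $\Gamma^j$. Then no node of height $j$ is open, and every purchased edge lies in or below a copy attached for a node of height $j$. These subnetworks meet only at their terminals, and none of them connects its own terminals. So no edge of a query at height $j$ is determined. Hence the values are consistent, and $\mathrm{OPT}=(L+1)V$.

*Every internal node gives a $(\nu,1/L)$-trap.* The lock is $q_\mu$, and the keys are the queries of its children. Given a set $S$ of at least $R/L$ children, choose $\pi\in\Pi$ that sends $S$ onto the inputs.

In the part $\Phi_\pi$ of each copy attached for $\mu$, let $t(y)$ contain the terminal pairs of the gate $\alpha(Q)$ and of the gates $Q_{v,y_v}$ in the last conjunct of (4). Define $t'(y)$ in the same way from $\beta(Q')$ and $Q'_{v,y_v}$.

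These pairs form a path through each copy, which gives (a). Lemma 11(1) gives (b), by taking one child of $S$ for each of the $\nu$ inputs required. Each bit of $t(y)$ is a disjunction of literals of $y$ or a constant, which gives (c).

*Efficient prices earn $O(V)$.* Assume (2), and let $p$ be $c$-efficient and arbitrage-free. For a node $\mu$ of height $j$, put $\rho_\mu=p(q_\mu)/\Gamma^j$. For a uniformly random path from the root to a leaf,
$$\mathcal R(p)=V\cdot\mathbb E\sum_{\mu\text{ on the path}}\rho_\mu\,\mathbf 1_{\rho_\mu\le1}.$$

Call a step *bad* if the child's price is less than $1/(2\nu)$ times the parent's. By Lemma 3, each step is bad with probability less than $1/L$. The bad steps therefore cut the path into at most two pieces in expectation.

Within a piece, each step multiplies $\rho$ by at least $\Gamma/(2\nu)\ge1+\eta/2$. The terms of a piece that are at most $1$ thus sum to at most $1+2/\eta$. It follows that $\mathcal R(p)\le2(1+2/\eta)V$, and the loss is $\Omega(L)$.

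*Choice of parameters.* Under (I1), fix any $L$. Then $N$ is polynomial in $s$, so (2) holds for a hardest pair and infinitely many $s$. This proves part 1.

Under (I2), take $L=\lfloor s^{\varepsilon/2}\rfloor$. Then $\log N=O_\varepsilon(L\log L)=o(s^\varepsilon)$, so (2) again holds for infinitely many $s$. Since $N\ge2^L$, we also have $L=\Omega_\varepsilon(\log N/\log\log N)$. This proves part 2. ∎

## 7 Discussion and Conclusions

We asked how much revenue a seller gives up by using prices that she can compute. Under (I3), the worst-case factor is $\Theta(\log\log N)$ for selections and $\Theta(\log N)$ for bundles of range sums. In both cases a maximum of item pricings is optimal up to a constant factor among all circuits of a given polynomial size. For range sums, the hardness of factoring already gives the lower bound up to a factor of $\log\log N$.

The bounds apply to every choice of base queries whose prices can be computed on the whole language within the given polynomial bound. Under our assumptions, then, the polynomial oracle assumption of [1] has a revenue cost when imposed on these languages. Changing the base queries or the extension rule does not remove it.

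The lower bounds do require arbitrage-freeness on the whole language. A seller who refuses unanticipated queries, or who accepts overpricing them, can keep the demanded prices in a table. She then gives up the guarantee that distinguishes query-based pricing from a fixed menu.

## 8 Future Directions

We do not know whether $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ alone implies an unbounded loss for a language with polynomial-time determinacy. Conversely, small interpolants might be enough to construct nearly optimal efficient prices.

Our hard markets are also carefully engineered. It would be useful to identify conditions on a workload under which efficient prices lose only a constant factor.
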